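\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dx}{\,\mathrm{d}}
\newcommand{\TV}{\mathrm{TV}^{(2)}}
\newcommand{\BV}{\mathrm{BV}^{(2)}}
\renewcommand{\vec}[1]{\mathbf{#1}}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\ReLU}{ReLU}

\title{An Elementary Proof of the Representer Theorem for Lipschitz-Constrained Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The use of learnable linear splines in Lipschitz-constrained neural networks is supported by a representer theorem of Ducotterd et al. It states that training with freeform 1-Lipschitz activation functions and a second-order total-variation penalty has a global minimizer, and that splines with at most $M-2$ knots suffice for $M$ samples. The known proof draws on weak* compactness in a function space and on a duality theory for spline interpolation. In this paper, we give a self-contained proof that needs neither. We center the network at one training sample and describe each spline by its knots and slopes. All parameters except one output vector then lie in a compact subset of a Euclidean space, and both claims follow together from the extreme-value theorem.
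\end{abstract}

\section{Introduction}

Neural networks with a prescribed Lipschitz bound serve as critics in generative modeling \citep{ACB2017} and as denoisers in provably convergent reconstruction algorithms \citep{Ryu2019}. When the bound is imposed on every layer, the rectified linear unit (ReLU) limits what the network can represent \citep{ALG2019}. \citet{DGB2024} therefore learn the activation functions along with the weights. Their main theorem shows that the resulting infinite-dimensional training problem has a solution whose activation functions are linear splines.

\paragraph{Existing Proofs}
The first result of this type is due to \citet{Unser2019}. He assumes that a minimizer exists and replaces each of its activation functions by a spline that takes the same values on the data. \citet[Appendix B]{DGB2024} use this replacement too, but must first produce a minimizer. They normalize the activation functions at the origin, bound the remaining output offset by coercivity, and refer for the rest of the existence proof to that of \citet[Theorem 3]{AGCU2020}. The latter equips the activation functions with a weak* topology and requires the weak* continuity of the point evaluations of a deep network. The replacement is then justified by \citet[Proposition 5]{DDUF2022}, which rests on dual certificates, and by a Lipschitz estimate from \citet{ADU2022}. The later univariate theorem of \citet[Theorem 2]{UGD2024} for general slope constraints uses the same two tools. We know of no proof of the network theorem that avoids them.

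The univariate fact behind the replacement is classical: joining data points by line segments minimizes the total variation of the derivative among all interpolants. See \citet[Theorem 1]{KNP1994} and \citet[Proposition 7]{MG1997}, as well as \citet[Theorem 3.3]{SESS2019} for an argument by smoothing and the mean-value theorem. This fact alone does not yield a minimizer for a network. The interpolation nodes of a neuron depend on the parameters, so they may collide or escape to infinity along a minimizing sequence.

\paragraph{Contribution}
We keep the replacement idea of \citet{Unser2019} and the treatment of the output offset by \citet{DGB2024}, but reverse the order of the argument. We replace the activation functions of \emph{every} admissible network, and only then minimize. Two choices make this work.

\medskip
\noindent\textbf{1.\ Centering at a sample:} We measure all signals relative to those of the first training sample. The biases cancel and the nodes stay in a fixed interval. Since the center is itself a node, no additional knot is needed.

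\medskip
\noindent\textbf{2.\ Knots and slopes as coordinates:} In these coordinates, the splines are indexed by a compact polytope and their cost is a continuous function of the slopes alone. Collisions of knots then need no separate analysis.

\medskip
The whole proof consists of the definitions in Sections~\ref{sec:splines} and~\ref{sec:centered} and of the short Appendices~\ref{app:interp} and~\ref{app:main}. It includes a derivation of the univariate fact and uses none of the results cited above.

\section{1-Lip Networks with Freeform Activation Functions}

We adopt the setting of \citet{DGB2024}. Vectors carry the Euclidean norm and matrices the spectral norm. A network $f_\theta\colon\R^{N_0}\to\R^{N_L}$ is a composition
\begin{equation}
f_\theta=\sigma_L\circ A_L\circ\cdots\circ\sigma_1\circ A_1,\qquad A_\ell(\vec x)=\vec W_\ell\vec x+\vec b_\ell,
\end{equation}
where $\vec W_\ell\in\R^{N_\ell\times N_{\ell-1}}$, $\vec b_\ell\in\R^{N_\ell}$, and $\sigma_\ell$ applies a function $\sigma_{\ell,n}\colon\R\to\R$ to the $n$th coordinate. The symbol $\theta$ collects the weights, biases, and activation functions.

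The space $\BV(\R)$ consists of the continuous functions $\sigma$ whose second distributional derivative $\mu=\mathrm D^2\sigma$ is a finite signed measure. Their second-order total variation is $\TV(\sigma)=|\mu|(\R)$. We call $\theta$ \emph{admissible} if, for all $\ell$ and $n$,
\begin{equation}
\|\vec W_\ell\|\le1,\qquad \sigma_{\ell,n}\in\BV(\R),\qquad \Lip(\sigma_{\ell,n})\le1.
\end{equation}
In that case, all the maps $A_\ell$ and $\sigma_\ell$ are 1-Lipschitz.

\section{Optimality of Linear Spline Networks}

\subsection{Representer Theorem}

Fix $\lambda\ge0$ and samples $(\vec x_m,\vec y_m)\in\R^{N_0}\times\R^{N_L}$, $m=1,\ldots,M$, with $M\ge2$. Let $E\colon\R^{N_L}\times\R^{N_L}\to[0,+\infty]$ be a loss such that each $E(\vec y_m,\cdot)$ is lower-semicontinuous and coercive, the latter meaning that $E(\vec y_m,\vec c)\to+\infty$ as $\|\vec c\|\to\infty$. No convexity is assumed. The training objective is
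\begin{equation}\label{eq:J}
J(\theta)=\sum_{m=1}^M E\bigl(\vec y_m,f_\theta(\vec x_m)\bigr)+\lambda\sum_{\ell=1}^L\sum_{n=1}^{N_\ell}\TV(\sigma_{\ell,n}).
\end{equation}

\begin{theorem}[{\citealp[Section 3.1]{DGB2024}}]\label{thm:main}
The objective $J$ attains its minimum over the admissible $\theta$. Moreover, it has a minimizer in which every activation function can be written as
\begin{equation}\label{eq:spline}
\sigma_{\ell,n}(x)=b_{1,\ell,n}+b_{2,\ell,n}x+\sum_{k=1}^{K_{\ell,n}}a_{k,\ell,n}\ReLU(x-\tau_{k,\ell,n})
\end{equation}
with real coefficients, real knots, and $K_{\ell,n}\le M-2$.
\end{theorem}

We prove Theorem~\ref{thm:main} in Appendix~\ref{app:main} by comparing $J$ with a function of finitely many variables, which we now set up.

\subsection{Knot-Slope Representation}\label{sec:splines}

Let $K=M-2$ and $R=1+\max_m\|\vec x_m-\vec x_1\|$. Let $P$ be the compact set of all vectors $\vec p=(\tau_1,\ldots,\tau_K,s_0,\ldots,s_K)$ such that $-R\le\tau_1\le\cdots\le\tau_K\le R$ and $s_0,\ldots,s_K\in[-1,1]$. To $\vec p\in P$, we attach the spline and the cost
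\begin{align}
\varphi_{\vec p}(x)&=s_0x+\sum_{k=1}^K(s_k-s_{k-1})\bigl(\ReLU(x-\tau_k)-\ReLU(-\tau_k)\bigr),\label{eq:phi}\\
V(\vec p)&=\sum_{k=1}^K|s_k-s_{k-1}|.
\end{align}
The spline has the form \eqref{eq:spline}, vanishes at $0$, and is jointly continuous in $(\vec p,x)$. Away from the knots, its derivative telescopes to $s_j$, where $j$ is the number of indices $k$ with $\tau_k<x$. Its second derivative is $\sum_k(s_k-s_{k-1})\delta(\cdot-\tau_k)$. Hence, even if some knots coincide,
\begin{equation}\label{eq:bounds}
\Lip(\varphi_{\vec p})\le1\qquad\text{and}\qquad\TV(\varphi_{\vec p})\le V(\vec p).
\end{equation}
Conversely, this family reproduces the increments of any admissible activation function at no extra cost, as we show in Appendix~\ref{app:interp}.

\begin{proposition}\label{prop:interp}
Let $\sigma\in\BV(\R)$ be 1-Lipschitz, and let $z_1,\ldots,z_M\in\R$, not necessarily distinct, satisfy $|z_m-z_1|\le R$. Then, there is $\vec p\in P$ with $V(\vec p)\le\TV(\sigma)$ and
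\begin{equation}
\varphi_{\vec p}(z_m-z_1)=\sigma(z_m)-\sigma(z_1),\qquad m=1,\ldots,M.
\end{equation}
\end{proposition}

\subsection{Centered Networks}\label{sec:centered}

Let $\Xi$ be the set of all $\xi=\bigl((\vec W_\ell),(\vec p_{\ell,n}),\vec c\bigr)$ with $\|\vec W_\ell\|\le1$, $\vec p_{\ell,n}\in P$, and $\vec c\in\R^{N_L}$. It is the product of a finite-dimensional compact set with $\R^{N_L}$. Writing $\varphi_\ell$ for the map that applies $\varphi_{\vec p_{\ell,n}}$ to the $n$th coordinate, we define
\begin{align}
h_\xi(\vec x)&=\vec c+(\varphi_L\circ\vec W_L\circ\cdots\circ\varphi_1\circ\vec W_1)(\vec x-\vec x_1),\\
F(\xi)&=\sum_{m=1}^M E\bigl(\vec y_m,h_\xi(\vec x_m)\bigr)+\lambda\sum_{\ell=1}^L\sum_{n=1}^{N_\ell}V(\vec p_{\ell,n}).
\end{align}
The map $h_\xi$ is a network $f_{\theta(\xi)}$. Its first bias is $-\vec W_1\vec x_1$, its other biases are zero, and its activation functions are $\varphi_1,\ldots,\varphi_{L-1}$ and $\varphi_L+\vec c$, all with components of the form \eqref{eq:spline}. By \eqref{eq:bounds}, $\theta(\xi)$ is admissible and
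\begin{equation}\label{eq:JF}
J\bigl(\theta(\xi)\bigr)\le F(\xi).
\end{equation}
Appendix~\ref{app:main} shows that $F$ has a minimizer $\xi^*$ and that $\theta(\xi^*)$ minimizes $J$.

\subsection{Role of the Constraints}

We close with two complements, proved in Appendix~\ref{app:constraints}, on which Theorem~\ref{thm:main} does not depend. First, the replacement keeps the weights and creates no slope outside the original range. It therefore tolerates further constraints.

\begin{corollary}\label{cor:constraints}
Theorem~\ref{thm:main} remains true if each $\vec W_\ell$ is restricted to a nonempty closed subset of the unit ball, and the difference quotients of each $\sigma_{\ell,n}$ to a nonempty closed interval $I_{\ell,n}\subset[-1,1]$.
\end{corollary}

This covers orthonormal weights and monotone activation functions. For $I_{L,n}=\{1\}$, the map $\sigma_L$ is a translation that can be merged into $\vec b_L$. Thus, the theorem also holds for networks that end with a linear layer, whereas \citet{DGB2024} append $\sigma_L$ for the purpose of their existence proof.

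Second, the bound on the slopes, which makes $P$ compact, cannot be dropped. \citet[Section 3.1]{DGB2024} mention existence in the unconstrained case as open. It fails in general, because one layer can undo a rescaling of the previous one free of charge.

\begin{proposition}\label{prop:nonexistence}
Let $L=2$, $N_0=N_1=N_2=1$, $E(y,z)=(y-z)^2$, and $\lambda>0$, with the samples $(-1,1)$, $(0,0)$, $(1,1)$. Without the constraints $\Lip(\sigma_{\ell,n})\le1$, the objective $J$ has no minimizer.
\end{proposition}

\section{Conclusion}

We have derived the representer theorem for 1-Lip networks, including existence and the bound of $M-2$ knots, from linear interpolation and the extreme-value theorem in finite dimension. Because the activation functions are replaced before any limit is taken, no topology on $\BV(\R)$ is needed. The argument also identifies an explicit finite-dimensional problem, the minimization of $F$, whose solutions are global optima of the functional one.

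\appendix

\section{Proof of Proposition~\ref{prop:interp}}\label{app:interp}

Passing to $\sigma(z_1+\cdot)-\sigma(z_1)$ changes neither $\Lip$ nor $\TV$, so we may assume that $z_1=0$ and $\sigma(0)=0$. Choose $M=K+2$ nodes $\tau_0<\cdots<\tau_{K+1}$ in $[-R,R]$ that include every $z_m$, adding arbitrary points if some $z_m$ coincide. Set
\begin{equation}\label{eq:slopes}
s_k=\frac{\sigma(\tau_{k+1})-\sigma(\tau_k)}{\tau_{k+1}-\tau_k}\in[-1,1],\qquad k=0,\ldots,K,
\end{equation}
and $\vec p=(\tau_1,\ldots,\tau_K,s_0,\ldots,s_K)\in P$. Since $\varphi_{\vec p}$ has slope $s_k$ on $(\tau_k,\tau_{k+1})$, the functions $\varphi_{\vec p}$ and $\sigma$ have the same increments between consecutive nodes. They agree at the node $z_1=0$, and hence at all nodes.

It remains to bound $V(\vec p)$. Let $\mu=\mathrm D^2\sigma$ and $g(x)=\mu((-\infty,x])$. Both $\sigma'$ and $g$ have the distributional derivative $\mu$, so $\sigma'=C+g$ almost everywhere for a constant $C$. As $s_k$ is the mean of $\sigma'$ over $[\tau_k,\tau_{k+1}]$, we get
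\begin{equation}
s_k=C+\int_0^1 g\bigl(t_k(u)\bigr)\dx u,\qquad\text{where } t_k(u)=(1-u)\tau_k+u\tau_{k+1}.
\end{equation}
For each $u\in[0,1]$, we have $t_0(u)<\cdots<t_K(u)$. The intervals $(t_{k-1}(u),t_k(u)]$ are therefore disjoint, and
\begin{equation}
V(\vec p)\le\int_0^1\sum_{k=1}^K\bigl|\mu\bigl((t_{k-1}(u),t_k(u)]\bigr)\bigr|\dx u\le|\mu|(\R)=\TV(\sigma).
\end{equation}
\hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\paragraph{The Function $F$ Has a Minimizer:}
The maps $\xi\mapsto h_\xi(\vec x_m)$ and $V$ are continuous, so $F$ is lower-semicontinuous. Every $\varphi_\ell$ fixes the origin, which gives $h_\xi(\vec x_1)=\vec c$ and $F(\xi)\ge E(\vec y_1,\vec c)$. By coercivity, $\vec c$ is bounded on each sublevel set $\{F\le\gamma\}$, $\gamma\in\R$. The other variables range over a compact set, so these sublevel sets are compact. Hence, $F$ attains its minimum at some $\xi^*\in\Xi$ (at any point, should $F$ be identically $+\infty$).

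\paragraph{No Admissible Network Does Better:}
Let $\theta$ be admissible. Denote its signals by
\begin{equation}
\vec v_{m,0}=\vec x_m,\qquad\vec z_{m,\ell}=\vec W_\ell\vec v_{m,\ell-1}+\vec b_\ell,\qquad\vec v_{m,\ell}=\sigma_\ell(\vec z_{m,\ell}).
\end{equation}
All layers are 1-Lipschitz, so $\|\vec z_{m,\ell}-\vec z_{1,\ell}\|\le\|\vec x_m-\vec x_1\|\le R$. We can thus apply Proposition~\ref{prop:interp} to each $\sigma_{\ell,n}$ and the $n$th coordinates of $\vec z_{1,\ell},\ldots,\vec z_{M,\ell}$. This yields $\vec p_{\ell,n}\in P$ with $V(\vec p_{\ell,n})\le\TV(\sigma_{\ell,n})$ and
\begin{equation}\label{eq:recursion}
\vec v_{m,\ell}-\vec v_{1,\ell}=\varphi_\ell(\vec z_{m,\ell}-\vec z_{1,\ell})=\varphi_\ell\bigl(\vec W_\ell(\vec v_{m,\ell-1}-\vec v_{1,\ell-1})\bigr).
\end{equation}
Let $\xi=\bigl((\vec W_\ell),(\vec p_{\ell,n}),\vec v_{1,L}\bigr)\in\Xi$. Chaining \eqref{eq:recursion} for $\ell=1,\ldots,L$ gives $h_\xi(\vec x_m)=\vec v_{m,L}=f_\theta(\vec x_m)$ for all $m$, so that $F(\xi)\le J(\theta)$. Together with \eqref{eq:JF}, we obtain
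\begin{equation}
J\bigl(\theta(\xi^*)\bigr)\le F(\xi^*)\le F(\xi)\le J(\theta).
\end{equation}
As $\theta$ was arbitrary, the admissible network $\theta(\xi^*)$ minimizes $J$. Its activation functions have the form \eqref{eq:spline} with at most $K=M-2$ knots.
\hfill$\blacksquare$

\section{Proofs for the Results on the Constraints}\label{app:constraints}

\paragraph{Corollary~\ref{cor:constraints}:}
Replace $\Xi$ by the nonempty closed subset on which the weights obey their constraints and the slopes of $\vec p_{\ell,n}$ lie in $I_{\ell,n}$. The difference quotients of $\varphi_{\vec p}$ are convex combinations of its slopes, so $\theta(\xi)$ satisfies the new constraints for every $\xi$ in this subset. Conversely, if $\theta$ satisfies them, then the point $\xi$ built in Appendix~\ref{app:main} lies in the subset, because its weights are those of $\theta$ and its slopes \eqref{eq:slopes} are difference quotients of the $\sigma_{\ell,n}$. Both steps of Appendix~\ref{app:main} now apply unchanged.
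\hfill$\blacksquare$

\paragraph{Proposition~\ref{prop:nonexistence}:}
Take unit weights, zero biases, $\sigma_1(x)=\varepsilon|x|$, and $\sigma_2(x)=x/\varepsilon$ with $\varepsilon>0$. Then, $f_\theta(x)=|x|$ fits the samples and $J(\theta)=2\lambda\varepsilon$, so the infimum of $J$ is zero. A network with $J(\theta)=0$ would fit the samples with affine activation functions and would thus be affine itself. This is impossible, since the three samples are not collinear.
\hfill$\blacksquare$

\end{document}
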